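# Restricted eigenvalue bounds for designs with independent groups of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with an $n\times p$ random design whose variables, or groups of variables, are independent, while the observations may be dependent. Suppose that the columns are i.i.d., centered and of empirical norm at most one, and that two columns lie within distance $\delta$ with probability at most $e^{-k}$. We prove that, with probability at least $1-20e^{-k/8}$, the design is bounded below by $\delta/500$ on any fixed subset of the sphere with squared Gaussian width at most $c\delta^2k$. A converse holds. For i.i.d. isotropic log-concave columns and $p\le e^n$, we obtain Gordon's lower bound on every set, up to absolute constants. This gives the optimal order of neighborliness for symmetric log-concave random polytopes. For bounded independent groups satisfying a similar collision bound, the method gives the oracle inequality of the Grouped Variables Lasso without a coherence condition.

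*Key words:* Group Lasso, Restricted eigenvalue, Gaussian width, Small ball probability, Log-concave measure.

*MSC:* Primary 62J07; Secondary 60B20, 52A23.

## 1 Introduction

Consider the linear model
$$Y=X\beta^*+\varepsilon, \tag{1.1}$$
where $X$ is an $n\times p$ matrix with columns $x_1,\dots,x_p$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. We write $|\cdot|$ for the Euclidean norm and $\|a\|_n=|a|/\sqrt n$ for $a\in\mathbb R^n$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Chesneau and Hebiri [5] apply the Group Lasso of Yuan and Lin [24] with groups of size $\lfloor\log p\rfloor$. Their error bound counts active groups rather than active variables. It requires a bound on the correlations inside each group and a mutual coherence condition. The latter is restrictive. With $s$ active groups, even a standard Gaussian design needs about $s^2\log^2p$ observations to satisfy it.

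Later work replaced coherence by restricted eigenvalues. See Huang and Zhang [8] and Lounici et al. [15]. What is needed is a lower bound on
$$\kappa(T)=\inf_{v\in T}\|Xv\|_n$$
for a subset $T$ of the unit sphere $S^{p-1}$ determined by the penalty. For a standard Gaussian design, Gordon [7] shows that $\kappa(T)\ge c$ with high probability when $n\ge Cw(T)^2$. Here
$$w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$$
is the Gaussian width, $g$ being a standard Gaussian vector.

For independent *rows*, the small-ball method of Mendelson [16] bounds $\kappa(T)$ from below without an upper isometry bound. See also Lecué and Mendelson [11]. Zhao [25] has shown, however, that a small-ball condition on the rows does not by itself give a bound in terms of $w(T)$.

The random counterpart of a coherence condition is independence of the *columns*, or of the groups. The results we know for this model with $p\gg n$ are two-sided, and they restrict the tails of the columns in every direction. Plan and Vershynin [21] treat normalized sub-Gaussian columns. Bartl and Mendelson [2] allow weaker tails and lose logarithmic factors. For log-concave columns and $s$-sparse vectors, Adamczak et al. [1] need $n\ge Cs\log^2(ep/s)$, and the square cannot be removed from a two-sided bound. Another approach randomizes the column signs of a matrix that is already a restricted isometry [10, 17, 18].

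We develop a small-ball method for independent columns and groups. It has three consequences.

- For bounded, centered, i.i.d. columns, the effective sample size on all sets $T$ is determined by the probability that two columns nearly coincide. No isotropy is required, and no further tail condition.
- For i.i.d. isotropic log-concave columns, $n\ge Cw(T)^2$ suffices whenever $p\le e^n$. The same holds for independent isotropic log-concave groups with different laws, in a smaller range of dimensions.
- For bounded independent groups that rarely collide with independent copies of themselves, the bound of [5] holds without coherence.

Section 2 defines the estimator and Section 3 gives the assumptions. The results are stated and discussed in Section 4, and proved in Section 5.

## 2 The Grouped Variables Lasso (GVL) estimator

Let $G_1,\dots,G_L$ be a partition of $\{1,\dots,p\}$ into groups of size at most $m$. Denote by $X_l$ and $v_l$ the restrictions of $X$ and $v\in\mathbb R^p$ to $G_l$, and put $|v|_G=\sum_l|v_l|$. We consider
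$$\hat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\left\{\|Y-X\beta\|_n^2+2\lambda|\beta|_G\right\},\qquad \lambda=\frac{2\sigma}{\sqrt n}\left(\sqrt m+2\sqrt{\log(np)}\right). \tag{2.1}$$

Groups of size one give the Lasso. For normalized columns, groups of size $\lfloor\log p\rfloor$ give the GVL estimator of [5], with a tuning parameter of the same order.

The set of active groups is $\Theta=\{l:\beta^*_l\ne0\}$. The sets relevant to (2.1) are
$$T_G(t)=\{v\in S^{p-1}:|v|_G\le\sqrt t\},\qquad t\ge1.$$

## 3 Assumptions

Throughout the paper, **the blocks $X_1,\dots,X_L$ are independent**. We denote by $X'$ an independent copy of $X$.

**Assumption (A1).** Almost surely, $\|X_lu\|_n\le|u|$ for every $l$ and every $u\in\mathbb R^{G_l}$.

Up to normalization, this is the first assumption of [5]. The next one replaces their coherence condition.

**Assumption (A2)$(\delta,k)$.** The numbers $\delta,k$ are positive and, for every $l$ and every unit vector $u\in\mathbb R^{G_l}$,
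$$\mathbb P\left(\|X_lu-X_l'u\|_n\le\delta\right)\le e^{-k}.$$

For a normalized column, this bounds the probability that its correlation with an independent copy is at least $1-\delta^2/2$. Typical correlations need not be small.

The last assumption is used only for general sets $T$. For a real random variable $U$, let $\|U\|_q=(\mathbb E|U|^q)^{1/q}$ and $\|U\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{U^2/t^2}\le2\}$. For fixed $g\in\mathbb R^n$, put
$$\tau(g)=\max_l\sup_{|u|=1}\left\|n^{-1/2}\langle g,X_lu\rangle\right\|_{\psi_2}.$$

**Assumption (A3)$(K)$.** The blocks are centered, $K\ge1$, and $\mathbb E\tau(g)\le K$ for $g\sim\mathcal N(0,I_n)$.

This concerns only an average direction $g$, and it is automatic for bounded, centered, i.i.d. columns.

**Lemma 3.1.** *Let $z$ be a random vector in $\mathbb R^n$ with $|z|\le1$. Then $\mathbb E_g\|\langle g,z\rangle\|_{\psi_2}\le3$. In particular, for groups of size one and centered i.i.d. columns, (A1) implies (A3)$(3)$.*

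**Example.** Let the columns be i.i.d. with a centered law on $\{-1,1\}^n$. Suppose that each entry, given the preceding entries of its column, takes both values with probability at least $\theta>0$. Every point of the cube then has probability at most $e^{-\theta n}$. For $\delta$ small enough in terms of $\theta$, a Hamming ball of radius $\delta^2n/4$ has at most $e^{\theta n/2}$ points. All three assumptions therefore hold, with $k=\theta n/2$.

For instance, take i.i.d. signs of mean $0.8$ and multiply the whole column by an independent uniform sign. Two such columns have correlation close to $\pm0.64$. Coherence conditions and restricted isometry bounds both fail for this design.

## 4 Theoretical properties

### 4.1 Main results

Theorem 4.1 is the general bound. The groups need not have the same law.

**Theorem 4.1.** *Suppose that (A1) and (A2)$(\delta,k)$ hold. Let $T\subseteq S^{p-1}$ be a nonempty deterministic set, and assume one of the following:*

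1. *$T=T_G(t)$ and $t(m+\log L)\le c\delta^2k$;*
2. *(A3)$(K)$ holds and $w(T)^2\le c\delta^2k/K^2$.*

*Then*
$$\mathbb P\left(\kappa(T)>\delta/500\right)\ge1-20e^{-k/8}. \tag{4.1}$$

For i.i.d. columns, Theorem 4.1 gives a characterization. A lower bound at the single vector $(e_1-e_2)/\sqrt2$ implies a lower bound on every set of small width.

**Theorem 4.2.** *Let the columns of $X$ be independent copies of a centered random vector $x$ with $\|x\|_n\le1$. Let $x'$ be an independent copy of $x$, and let $\delta,k>0$.*

1. *If $\mathbb P(\|x-x'\|_n\le\delta)\le e^{-k}$, then (4.1) holds for every $p$ and every $T\subseteq S^{p-1}$ with $w(T)^2\le c\delta^2k$.*
2. *Conversely, suppose that $\mathbb P(\kappa(T)>\delta)\ge1/2$ for every $p$ and every $T\subseteq S^{p-1}$ with $w(T)^2\le k$. Then $\mathbb P(\|x-x'\|_n\le\delta)\le2e^{-k/2}$.*

We next consider log-concave designs, for which (A1)–(A3) are not assumed. A random vector is isotropic if it is centered with identity covariance. A block $X_l$ is viewed as a vector in $\mathbb R^{n\times\operatorname{Card}(G_l)}$.

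**Theorem 4.3.** *Let $T\subseteq S^{p-1}$ be a nonempty deterministic set with $w(T)^2\le cn$.*

1. *If the blocks are independent, isotropic and log-concave, and $m+\log L\le\sqrt n$, then*
$$\mathbb P(\kappa(T)\ge c)\ge1-Ce^{-c\sqrt n}.$$
2. *If the columns are i.i.d., isotropic and log-concave, and $p\le e^n$, then*
$$\mathbb P(\kappa(T)\ge c)\ge1-Ce^{-n}.$$

Both parts use the slicing theorem of Klartag and Lehec [9]. The second does not follow from Theorem 4.1, since the longest columns may have Euclidean norm of order $n$.

**Corollary 4.1.** *Let the columns be i.i.d., isotropic and log-concave. Let $s\in\{1,\dots,p\}$ satisfy $s\log(ep/s)\le cn$. With probability at least $1-Ce^{-n}$, every $s$-sparse $\beta$ is the unique minimizer of $|b|_1$ subject to $Xb=X\beta$.*

By Donoho [6], this says that $\operatorname{conv}(\pm x_1,\dots,\pm x_p)$ is centrally $s$-neighborly. For $p\ge2n$, the order obtained is $n/\log(ep/n)$, compared with $n/\log^2(ep/n)$ in [1]. No centrally symmetric polytope with $2p$ vertices in $\mathbb R^n$ has a larger order, by Linial and Novik [13].

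We now return to the estimator.

**Proposition 4.1.** *In model (1.1), suppose that (A1) and (A2)$(\delta,k)$ hold and that*
$$\operatorname{Card}(\Theta)(m+\log L)\le c\delta^2k.$$
*With probability at least $1-20e^{-k/8}-(np)^{-1}$,*
$$\|X\hat\beta-X\beta^*\|_n^2+\delta^2|\hat\beta-\beta^*|^2\le\frac{C\sigma^2}{\delta^2}\,\frac{\operatorname{Card}(\Theta)\,(m+\log(np))}{n}. \tag{4.2}$$

### 4.2 Comparison with the Lasso

Take $m=\lfloor\log p\rfloor$, $\delta$ of constant order and $k$ of order $n$. Then (4.2) is the rate of [5]. It requires only $n\ge C\operatorname{Card}(\Theta)\log p$, so the number of nonzero coefficients may be proportional to $n$.

Since $|v|_G\le|v|_1$, the first part of Theorem 4.1 also controls the restricted eigenvalue of the Lasso. The proof of Proposition 4.1 gives the same conclusion for that estimator, with the number of nonzero coefficients in place of $\operatorname{Card}(\Theta)$ in both the condition and the bound. Thus one assumption on the design covers both estimators. When the active groups are full, the GVL guarantee gains a factor $\log p$ in both the error and the sample size. This is a comparison of upper bounds. Lower bounds for the Lasso are given in [15].

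### 4.3 Discussion on the assumptions

*The order $\delta^2k$ is optimal.* Let $\delta\le1/2$ and $x=\sqrt n\,R\theta$, where $\theta$ is uniform on $S^{n-1}$ and $R$ is independent and equal to $2\delta$ or $1$ with equal probabilities. Then (A2)$(\delta,cn)$ holds. Let $T$ consist of the normalized vectors $e_1+f$ with $f_1=0$ and $\max_j|f_j|\le C_0\delta\sqrt n/p$. For large $p$ we have $w(T)\le2C_0\delta\sqrt n$. If the absolute constant $C_0$ is large, the law of large numbers shows that the vectors $Xf/\sqrt n$ eventually fill the ball of radius $2\delta$. Hence $\kappa(T)=0$ with limiting probability at least $1/2$ as $p\to\infty$.

*The range $\log p=O(n)$ in Theorem 4.3(2) is optimal.* Take i.i.d. Laplace entries of variance one, with $n\to\infty$ and $\ell=\log p\gg n$. With high probability, $|x_1|_1\le2n$. Also, for each $i$, some other column has $i$th entry at least $\ell/2$, while its remaining entries have $\ell_1$ norm at most $2n$. These $n$ columns form a diagonally dominant matrix. Therefore $X(e_1+f)=0$ for some $f$ with $f_1=0$ and $|f|_1\le8n/\ell$. The normalized vectors of this form have width $O(1+n/\sqrt\ell)=o(\sqrt n)$.

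*The bounds are one-sided.* In the last design of the example in Section 3, the Gram matrix of $s$ columns has largest eigenvalue of order $s$. No matching upper bound holds under our assumptions.

## 5 Proofs of the main results

We may assume that $T$ is closed. Put $Z=X/\sqrt n$. Let $B$ denote the Euclidean unit ball, and let $N(A,r)$ be the least number of balls of radius $r$ that cover $A$. We use three known results.

**(T1) Sudakov's inequality** [23, Chapter 7]. A bounded set $A$ has an $r$-net, contained in $A$, of cardinality at most $\exp(Cw(A)^2/r^2)$.

**(T2) Talagrand's comparison theorem** [23, Chapter 8]. Let $0\in H\subseteq rB$. If $U_0=0$ and $\|U_h-U_{h'}\|_{\psi_2}\le\tau|h-h'|$ on $H$, then for $q\ge1$,
$$\Big\|\sup_{h\in H}|U_h|\Big\|_q\le C\tau\left(w(H)+r\sqrt q\right).$$

**(T3) The Bobkov–Chistyakov inequality** [3]. Let $M(V)$ be the essential supremum of the density of $V$. For independent random vectors in $\mathbb R^d$ with bounded densities,
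$$M\Big(\sum_jV_j\Big)^{-2/d}\ge e^{-1}\sum_jM(V_j)^{-2/d}.$$

**Proof of Lemma 3.1.** Put $\Psi(g)=\mathbb E_z\exp(\langle g,z\rangle^2/4)\ge1$. Fubini's theorem gives $\mathbb E\Psi(g)\le\sqrt2$. By Jensen's inequality,
$$\mathbb E_z\exp\left(\frac{\langle g,z\rangle^2}{4\Psi(g)}\right)\le\Psi(g)^{1/\Psi(g)}\le2.$$
Thus $\|\langle g,z\rangle\|_{\psi_2}\le2\sqrt{\Psi(g)}$, whose expectation is less than $3$. ∎

The proof of Theorem 4.1 rests on two lemmas. The first is an inequality of Kolmogorov–Rogozin type with no dependence on the dimension.

**Lemma 5.1.** *Let $V_1,\dots,V_J$ be independent random vectors in $\mathbb R^n$, with independent copies $V_j'$. Suppose that $\delta_j>0$ and $\mathbb P(|V_j-V_j'|\le\delta_j)\le e^{-k}$ for all $j$. Put $\Delta^2=\sum_j\delta_j^2$. Then*
$$\sup_{z\in\mathbb R^n}\mathbb P\Big(\Big|\sum_jV_j-z\Big|\le\Delta/80\Big)\le4e^{-k/4}.$$

**Proof.** We may assume $k\ge4$. Put $d=\lfloor k/4\rfloor$ and $\alpha=1/80$, so that $\sqrt2\alpha\le e^{-4}$. Let $\Gamma$ be an independent $d\times n$ standard Gaussian matrix. For $y\in\mathbb R^n$ and $r>0$,
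$$\mathbb E_\Gamma\exp\left(-\frac{|\Gamma y|^2}{2r^2}\right)=\left(1+\frac{|y|^2}{r^2}\right)^{-d/2}. \tag{5.1}$$
For fixed $\Gamma$, define
$$Q(V,r)=\sup_{y\in\mathbb R^d}\mathbb E_V\exp\left(-\frac{|\Gamma V-y|^2}{2r^2}\right).$$
If $g$ is an independent standard Gaussian vector in $\mathbb R^d$, then $M(\Gamma V+rg)=(2\pi r^2)^{-d/2}Q(V,r)$.

Let $V=\sum_jV_j$. Apply (T3) to the vectors $\Gamma V_j+\alpha\delta_jg_j$, with independent standard Gaussian $g_j$. The convexity of $t\mapsto t^{-2/d}$ then gives
$$Q(V,\alpha\Delta)\le e^{d/2}\sum_j\frac{\delta_j^2}{\Delta^2}\,Q(V_j,\alpha\delta_j). \tag{5.2}$$

Since $|\Gamma V_j-y|^2+|\Gamma V_j'-y|^2\ge|\Gamma(V_j-V_j')|^2/2$, identity (5.1) yields
$$\mathbb E_\Gamma Q(V_j,\alpha\delta_j)^2\le\mathbb E\left(1+\frac{|V_j-V_j'|^2}{2\alpha^2\delta_j^2}\right)^{-d/2}\le e^{-k}+(\sqrt2\alpha)^d\le2e^{-4d}.$$
On the other hand, the choice $y=\Gamma z$ and (5.1) give
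$$\mathbb E_\Gamma Q(V,\alpha\Delta)\ge2^{-d/2}\,\mathbb P(|V-z|\le\alpha\Delta).$$
Taking expectations in (5.2), we find that this probability is at most
$$\sqrt2\,(2e)^{d/2}e^{-2d}\le\sqrt2e^{-d}\le4e^{-k/4}.\qquad∎$$

The usual net argument writes $v=a+h$, with $a$ in a net, and requires $Zh$ to be small. That can fail here. Instead, we move $h$ onto a random half of the groups, which makes its image independent of the other half. Only the covering number of that image then matters. Random sampling of this kind is familiar from Maurey's method and from the rounding nets of Livshyts [14]. Random splitting of the columns is also used in [17].

Let $\xi_1,\dots,\xi_L$ be independent Bernoulli$(1/2)$ variables, independent of $X$. Let $D$ multiply the $l$th group of coordinates by $2\xi_l$.

**Lemma 5.2.** *Assume (A1) and (A2)$(\delta,k)$, and put $\rho=\delta/500$. Let $a\in S^{p-1}$, and let $H\subseteq\rho B$ be compact. For every $N\ge1$,*
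$$\mathbb P\Big(\min_{h\in H}|Z(a+h)|\le\rho\Big)\le16Ne^{-k/4}+4\,\mathbb P\big(N(ZDH,\rho)>N\big).$$

**Proof.** Let $R=\{l:\xi_l=0\}$, and let $a_R$ be the part of $a$ supported on these groups. Fix $X$ in the event on the left, and choose $h$ with $|Z(a+h)|\le\rho$. By (A1),
$$\mathbb E_\xi|Z(Dh-h)|^2=\sum_l|Z_lh_l|^2\le\rho^2.$$
So $|Z(Dh-h)|\le2\rho$ with probability at least $3/4$ over $\xi$. By symmetry, $|a_R|^2\ge1/2$ with probability at least $1/2$. Both hold with probability at least $1/4$. The probability in the statement is therefore at most
$$4\,\mathbb P\left(|a_R|^2\ge1/2,\ \operatorname{dist}(-Za,ZDH)\le3\rho\right).$$

Condition on $\xi$ and on the blocks outside $R$. This fixes $ZDH$ and $Z(a-a_R)$. If $N(ZDH,\rho)\le N$, the last event forces $Za_R$ into one of $N$ fixed balls of radius $4\rho$.

Apply Lemma 5.1 to the vectors $Z_la_l$ with $l\in R$ and $a_l\ne0$, taking $\delta_l=\delta|a_l|$. Here $\Delta\ge\delta/\sqrt2$, so $4\rho\le\Delta/80$. Each ball has conditional probability at most $4e^{-k/4}$, and the result follows. ∎

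**Proof of Theorem 4.1.** We may assume $k\ge1$. For a radius $r\le\rho$ chosen below, take an $r$-net of $T$ as in (T1). For each net point $a$, put $H=(T-a)\cap rB$. We will check that
$$\text{the net has at most }e^{k/16}\text{ points},\qquad\mathbb P\big(N(ZDH,\rho)>e^{k/16}\big)\le e^{-k}. \tag{5.3}$$
Lemma 5.2 and a union bound then give
$$\mathbb P(\kappa(T)\le\rho)\le e^{k/16}\left(16e^{k/16-k/4}+4e^{-k}\right)\le20e^{-k/8}.$$

*The first case.* Take $r=\rho$. By (A1), the function $g\mapsto|Z_l^\top g|$ is 1-Lipschitz and has Gaussian mean at most $\sqrt m$. By Gaussian concentration, almost surely,
$$w(ZDH)\le w(ZDT)\le2\sqrt t\;\mathbb E_g\max_l|Z_l^\top g|\le2\sqrt t\left(\sqrt m+\sqrt{2\log L}\right).$$
In the same way, $w(T)\le\sqrt t(\sqrt m+\sqrt{2\log L})$. Both claims in (5.3) follow from (T1) when $c$ is small.

*The second case.* Take $r=c_1\delta/K$, with $c_1\le1/500$. For fixed $g$ and $\xi$,
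$$\langle g,ZDh\rangle=\sum_l2\xi_l\langle g,Z_lh_l\rangle$$
is a sum of independent centered variables. Its increments have $\psi_2$ norm at most $C\tau(g)|h-h'|$. Apply (T2) with $q=k$, and integrate in $g$ using Minkowski's inequality. This gives
$$\|w(ZDH)\|_k\le CK\left(w(T)+r\sqrt k\right).$$
By Markov's inequality and (T1), with probability at least $1-e^{-k}$,
$$\log N(ZDH,\rho)\le C\delta^{-2}K^2\left(w(T)^2+r^2k\right)\le C(c+c_1^2)k.$$
The net has at most $\exp(Cck/c_1^2)$ points. Choosing $c_1$ small, and then $c$ small, proves (5.3). ∎

**Proof of Theorem 4.2.** The first part follows from Theorem 4.1 and Lemma 3.1.

For the second, put $N=\lfloor e^{k/2}\rfloor$, $p=2N$ and
$$T=\{(e_{2i-1}-e_{2i})/\sqrt2:1\le i\le N\}.$$
Then $w(T)^2\le2\log N\le k$. Let $\pi_0=\mathbb P(\|x-x'\|_n\le\sqrt2\delta)$. The pairs of columns are independent, so $(1-\pi_0)^N\ge1/2$. Hence $\pi_0\le(\log2)/N\le2e^{-k/2}$. ∎

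For Theorem 4.3, we need four known properties of an isotropic log-concave vector $x$ in $\mathbb R^n$.

- **(L1)** Its density is at most $C^n$. This is the slicing theorem [9], in its equivalent form for densities [4].
- **(L2)** $\mathbb P(|x|\ge Ct\sqrt n)\le e^{-t\sqrt n}$ for $t\ge1$ (Paouris [19]).
- **(L3)** $\|\langle g,x\rangle\|_q\le C(q/q')\|\langle g,x\rangle\|_{q'}$ for all $g\in\mathbb R^n$ and $q\ge q'\ge1$ [4, Chapter 2].
- **(L4)** Let $\theta$ be uniform on $S^{n-1}$ and let $1\le q<n$ be an integer. Then
$$\left(\mathbb E_\theta\|\langle\theta,x\rangle\|_q^{-q}\right)^{-1/q}\asymp\sqrt{q/n}\,\left(\mathbb E|x|^{-q}\right)^{-1/q},$$
where $\asymp$ means equality up to absolute constant factors (Paouris [20]; see also [4, Chapter 5]).

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. The next lemma combines (L4) with the Gaussian correlation inequality. We do not claim this argument as new; to our knowledge it is due to Letwin and Mikulincer [12]. We include the proof.

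**Lemma 5.3.** *For $n\ge8$, there is a symmetric convex body $S\subseteq C\sqrt nB$ with $\gamma(S)\ge e^{-Cn}$ such that*
$$\|\langle g,x\rangle\|_q\le C(\sqrt{qn}+q)\qquad(g\in S,\ q\ge1). \tag{5.4}$$

**Proof.** By (L1), $\mathbb P(|x|\le t\sqrt n)\le(Ct)^n$. Together with Jensen's inequality, this gives $(\mathbb E|x|^{-q})^{-1/q}\asymp\sqrt n$ for $q\le n/2$.

For an integer $q\le n/4$, put $F(\theta)=\|\langle\theta,x\rangle\|_q^{-q}$. Using (L4) at $q$ and $2q$, and (L3), we get
$$\mathbb EF\ge(C\sqrt q)^{-q},\qquad\mathbb EF^2\le(C/\sqrt q)^{2q}.$$
By the Paley–Zygmund inequality, $\|\langle\theta,x\rangle\|_q\le C\sqrt q$ with probability at least $e^{-Cq}$. A standard Gaussian vector has length at most $2\sqrt n$ with probability at least $3/4$, independently of its direction. So the symmetric convex set
$$S_q=\{g:\|\langle g,x\rangle\|_q\le C\sqrt{qn}\}$$
has Gaussian measure at least $e^{-Cq}$.

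Let $S$ be the intersection of the $S_q$ over the powers of two with $1\le q\le n/4$. Royen's theorem [22] states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for symmetric convex sets. It gives $\gamma(S)\ge e^{-Cn}$. Property (L3) extends the moment bounds to (5.4). The case $q=2$ and isotropy give $S\subseteq C\sqrt nB$. ∎

**Proof of Theorem 4.3.** By increasing $C$, we may assume that $n$ exceeds a large absolute constant.

***The case of independent blocks.*** For a unit vector $u$, the vector $X_lu$ is isotropic and log-concave in $\mathbb R^n$. Take a $1/2$-net of the unit sphere of $\mathbb R^{G_l}$ with at most $5^m$ points. By (L2), there is an absolute constant $C_0$ such that
$$\mathbb P\left(\|X_l\|_{\rm op}>C_0\sqrt n\right)\le5^me^{-8\sqrt n}\le e^{-6\sqrt n}.$$
Let $X^\circ$ have the law of $X$ conditioned on $\max_l\|X_l\|_{\rm op}\le C_0\sqrt n$. This event has probability at least $1-e^{-5\sqrt n}$, and the blocks of $X^\circ$ are independent.

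Since $X_l$ is centered, the Cauchy–Schwarz inequality gives $\|\mathbb EX_l^\circ\|_{\rm op}\le2e^{-3\sqrt n}$. Hence
$$\|\mathbb EX^\circ\|_{\rm op}\le2\sqrt L\,e^{-3\sqrt n}\le2e^{-2\sqrt n}. \tag{5.5}$$
Put $W=(X^\circ-\mathbb EX^\circ)/(2C_0)$. This matrix is centered and satisfies (A1). By (L1), $X_l^\circ u$ has density at most $2C^n$. So $W$ satisfies (A2)$(\delta,n)$ for a small absolute constant $\delta$.

To check (A3), let $\tau_{l,u}(g)=\|\langle g,X_l^\circ u\rangle\|_{\psi_2}$. This is a seminorm in each of $g$ and $u$. For unit $u$, Lemma 3.1 gives $\mathbb E\tau_{l,u}(g)\le C\sqrt n$.

If $\theta$ is also a unit vector, then $U=\langle\theta,X_l^\circ u\rangle$ satisfies $|U|\le C_0\sqrt n$. By (L3), it also satisfies $\mathbb Ee^{|U|/C}\le2$. Hence $\|U\|_{\psi_2}\le Cn^{1/4}$, and $\tau_{l,u}$ is $Cn^{1/4}$-Lipschitz. Gaussian concentration, applied over the nets above, gives
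$$\mathbb E\max_l\sup_{|u|=1}\tau_{l,u}(g)\le C\sqrt n+Cn^{1/4}\sqrt{m+\log L}\le C\sqrt n.$$
Centering increases a $\psi_2$ norm by at most a constant factor, so $W$ satisfies (A3)$(C)$. Theorem 4.1 and (5.5) prove the first part.

***The case of i.i.d. columns.*** Let $\eta\in(0,1/4)$ be an absolute constant, chosen at the end. The constants $C$ below do not depend on $\eta$. Assume $w(T)\le\eta\sqrt n$. By (T1), $T$ has an $\eta$-net with at most $e^{(A-1)n}$ points, where $A\ge1$ is an absolute constant. It suffices to prove, for each net point $a$ and $H=(T-a)\cap\eta B$, that
$$\mathbb P\Big(\min_{h\in H}|X(a+h)|\le\eta\sqrt n\Big)\le Ce^{-An}. \tag{5.6}$$

*Step 1: long columns.* Let $I$ index the $\min(p,\lceil n^{2/3}\rceil)$ largest coordinates of $a$ in absolute value. Thus $a_j^2\le n^{-2/3}$ outside $I$. Call an index $j\notin I$ *long* if $|x_j|>C_1\sqrt n$, and *short* otherwise. By (L2), we can choose $C_1$ so that each index is long with probability at most $e^{-\sqrt n}$.

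By convexity, $\exp(n^{7/6}a_j^2)-1\le n^{2/3}a_j^2e^{\sqrt n}$ for $j\notin I$. The exponential Markov inequality gives
$$\mathbb P\Big(\sum_{j\text{ long}}a_j^2>1/2\Big)\le\exp\left(-n^{7/6}/2+n^{2/3}\right).$$
By (L2) again, $\mathbb P(\|X_I\|_{\rm op}>n^2)\le ne^{-cn^{3/2}}$. Hence the event
$$E=\Big\{\sum_{j\text{ long}}a_j^2\le1/2,\quad\|X_I\|_{\rm op}\le n^2\Big\}$$
has probability at least $1-e^{-An}$.

*Step 2: splitting the columns.* Let $\xi_j$ be independent Bernoulli$(1/2)$ variables, independent of $X$. In this part of the proof, $D$ is the diagonal matrix with
$$D_j=0\quad(j\in I),\qquad D_j=1\quad(j\text{ long}),\qquad D_j=2\xi_j\quad(j\text{ short}).$$
Put $R=\{j:D_j=0\}$ and $\mathcal K=XDH$. Let $\mathcal B$ be an $(\eta/n^2)$-net of the ball of radius $\eta$ in $\mathbb R^I$, contained in that ball, with at most $(3n^2)^{\operatorname{Card}(I)}\le e^n$ points.

Fix $X$ in both $E$ and the event in (5.6). Choose a corresponding $h$, and $b\in\mathcal B$ with $|h_I-b|\le\eta/n^2$. Then
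$$X(h-b-Dh)=X_I(h_I-b)+\sum_{j\text{ short}}(1-2\xi_j)h_jx_j.$$
The first term has norm at most $\eta$. The second has norm at most $2C_1\eta\sqrt n$ with probability at least $3/4$ over $\xi$. With probability at least $1/2$, the short indices in $R$ carry at least half of $\sum_{j\text{ short}}a_j^2$. Since $I\subseteq R$, this implies $|a_R|\ge1/2$.

The probability in (5.6) is therefore at most $e^{-An}+4\mathbb P(E')$, where
$$E'=\left\{|a_R|\ge1/2\ \text{ and }\ -X(a+b)\in\mathcal K+C_2\eta\sqrt nB\ \text{ for some }b\in\mathcal B\right\}$$
and $C_2=2C_1+2$.

Condition on $\xi$, on the set of long indices, and on the columns outside $R$. This fixes $R$, $\mathcal K$ and $X(a-a_R)$. The columns in $R$ remain independent. Each has its original law, or that law conditioned on an event of probability at least $1/2$. By (L1), their densities are at most $C^n$.

When $|a_R|\ge1/2$, we have $|a_R+b|\ge1/4$. By (T3), the conditional density of $X(a_R+b)$ is then at most $C^n$. Summing over $\mathcal B$, we find that the conditional probability of $E'$ is at most
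$$C^n\operatorname{vol}\left(\mathcal K+C_2\eta\sqrt nB\right). \tag{5.7}$$

*Step 3: the volume.* Take $S$ from Lemma 5.3 and fix $g\in S$. Under the unconditional law of $(X,\xi)$, the variables
$$\zeta_j=n^{-1/2}D_j\langle g,x_j\rangle$$
are independent. They are centered, because $D_j=0$ on $I$ and $\mathbb E[D_j\mid x_j]=1$ outside $I$. By (5.4), $\|\zeta_j\|_q\le C(\sqrt q+q/\sqrt n)$.

Choose $C_3$ such that $\mathbb P(|\zeta_j|>C_3\sqrt n)\le e^{-(A+3)n}$. The truncated variables $\bar\zeta_j=\zeta_j\mathbf 1\{|\zeta_j|\le C_3\sqrt n\}$ satisfy
$$\|\bar\zeta_j\|_{\psi_2}\le C,\qquad|\mathbb E\bar\zeta_j|\le Ce^{-2n}.$$
Since $p\le e^n$, we have $\zeta=\bar\zeta$ with probability at least $1-e^{-An}$. For the same reason, $|\langle\mathbb E\bar\zeta,h\rangle|\le C\eta$ on $H$. Apply (T2) with $q=An$ to $\langle\bar\zeta-\mathbb E\bar\zeta,h\rangle$, and recall that $w(H)\le\eta\sqrt n$. We obtain
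$$\mathbb P\Big(\sup_{y\in\mathcal K}|\langle g,y\rangle|>C_4\eta n\Big)\le2e^{-An}.$$

Define the symmetric convex set
$$S'=\Big\{g\in S:\sup_{y\in\mathcal K}|\langle g,y\rangle|\le C_4\eta n\Big\}.$$
By Fubini's theorem and Markov's inequality, $\gamma(S')\ge\gamma(S)/2$ except on an event of probability at most $4e^{-An}$. This event is determined by $\mathcal K$. Outside it, $\operatorname{vol}(S')\ge C^{-n}$.

Since $S'\subseteq C\sqrt nB$, the set $\mathcal K+C_2\eta\sqrt nB$ is contained in $C\eta n$ times the polar of $S'$. By the Blaschke–Santaló inequality, this polar has volume at most
$$\operatorname{vol}(B)^2/\operatorname{vol}(S')\le(C/n)^n.$$
Thus (5.7) is at most $(C\eta)^n$, and
$$\mathbb P(E')\le(C\eta)^n+4e^{-An}.$$
Choosing $\eta$ with $C\eta\le e^{-A}$ proves (5.6), and hence the theorem. ∎

**Proof of Corollary 4.1.** The hypothesis implies $p\le e^n$. The set $T=\{v\in S^{p-1}:|v|_1\le2\sqrt s\}$ satisfies $w(T)^2\le Cs\log(ep/s)$ [23, Chapter 10]. By Theorem 4.3, it misses the kernel of $X$ with probability at least $1-Ce^{-n}$.

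If $\beta$ is $s$-sparse and $|\beta+h|_1\le|\beta|_1$, then $|h|_1\le2\sqrt s|h|$. On the event above, $Xh=0$ therefore forces $h=0$. ∎

**Proof of Proposition 4.1.** By (A1), Gaussian concentration and a union bound,
$$\max_l n^{-1}|X_l^\top\varepsilon|\le\lambda/2$$
with probability at least $1-L(np)^{-2}\ge1-(np)^{-1}$. Put $h=\hat\beta-\beta^*$ and $s=\operatorname{Card}(\Theta)$. On this event, comparing the criterion at $\hat\beta$ and $\beta^*$ gives, as in [5],
$$\|Xh\|_n^2+\lambda|h|_G\le4\lambda\sum_{l\in\Theta}|h_l|\le4\lambda\sqrt s\,|h|. \tag{5.8}$$
Hence $h=0$ or $h/|h|\in T_G(16s)$. By the first part of Theorem 4.1, $\|Xh\|_n\ge\delta|h|/500$ outside a further event of probability at most $20e^{-k/8}$. Substituting in (5.8) gives $\|Xh\|_n\le C\lambda\sqrt s/\delta$ and $|h|\le C\lambda\sqrt s/\delta^2$. This proves (4.2). ∎
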